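\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\cC}{\overline{C}}
\newcommand{\cD}{\overline{C^*}}
\newcommand{\Ren}{{\bf H}^{\mathrm{R\acute{e}nyi}}_q}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Unique barycenters and Jordan algebras]{Logarithmic Divergences with Unique Barycenters\\ Come from Jordan Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bregman divergence of Legendre type assigns to every weighted data set one left barycenter and one right barycenter. We determine which $\lambda$-logarithmic divergences share this uniqueness. For $\lambda>0$ it is automatic. For $\lambda<0$, the range of heavy-tailed models, we show that it is rigid. If the potential is steep and every two weighted points have unique left and right barycenters, then the domain is a section of a symmetric cone and the divergence is the excess growth rate of a Euclidean Jordan algebra. Conversely, these divergences have unique barycenters for all data. No invariance is assumed. The proof rests on a new characterization of Jordan determinants by a one-variable convexity condition on a concave homogeneous function and its dual. As a statistical consequence, the only steep $\lambda$-exponential families with $\lambda<0$ and unique R\'{e}nyi barycenters on both sides are the projected Wishart families, which include the Cauchy family and the Dirichlet perturbation model.
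\end{abstract}

\keywords{Logarithmic divergence, barycenter, excess growth rate, $\lambda$-exponential family, R\'{e}nyi divergence, symmetric cone, Jordan algebra, Wishart distribution.}

\maketitle

\section{Introduction}
\subsection{Background}
An asymmetric divergence ${\bf D}$ on a set $\Omega$ averages data in two ways. Given $u_1,\ldots,u_k\in\Omega$ and weights $\mu_i\geq 0$ with $\sum_i\mu_i=1$, a {\it left barycenter} and a {\it right barycenter} are minimizers over $u\in\Omega$, with finite value, of
\begin{equation}\label{eqn:barycenters}
\sum_{i=1}^k\mu_i{\bf D}[u:u_i]\qquad\text{and}\qquad\sum_{i=1}^k\mu_i{\bf D}[u_i:u]
\end{equation}
respectively. For a Bregman divergence of Legendre type both are unique, since they are the arithmetic means in the dual and primal coordinates \cite{BMDG05,NN09}.

Building on \cite{PW16,W18}, Wong and Zhang \cite{WZ22} deformed convex duality into a $\lambda$-duality, in which the Bregman divergence becomes the {\it $\lambda$-logarithmic divergence}
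\begin{equation}\label{eqn:L}
{\bf L}_{\lambda,f}[u:u']=f(u)-f(u')-\frac1\lambda\log\big(1+\lambda\nabla f(u')\cdot(u-u')\big).
\end{equation}
Dual coordinates and the Pythagorean theorem survive this deformation, and barycenters keep their statistical meaning. On a $\lambda$-exponential family, \eqref{eqn:L} is the R\'{e}nyi divergence of order $q=1-\lambda$, and under suitable conditions the maximum likelihood estimate is a barycenter \cite[Theorems 3.14 and 6.3]{WZ22}. Tian, Wong, Yang and Zhang \cite{TWYZ25} compute it by a fixed-point iteration and leave its uniqueness open. Since $\lambda$-conjugation exchanges the two arguments of \eqref{eqn:L}, it is natural to ask about the two barycenters together:
\begin{quote}
{\it Which $\lambda$-logarithmic divergences have unique left and right barycenters?}
\end{quote}
To our knowledge this question has not been considered before.

Some positive cases are known. The original logarithmic divergence is the {\it excess growth rate} of a portfolio $w$ with positive weights,
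\begin{equation}\label{eqn:egr}
\log\Big(\sum_j w_j\frac{u_j}{u_j'}\Big)-\sum_j w_j\log\frac{u_j}{u_j'},
\end{equation}
where $u,u'$ lie in the open simplex. It is strictly convex in each argument in log-ratio coordinates. The likelihood of the Cauchy family is unimodal \cite{C75}, and this can be explained by geodesic convexity on a symmetric space \cite{AMR05}. In both cases uniqueness is obtained from a large group of symmetries. Uniqueness on one side, however, needs no such group. For example, the right barycenter of the R\'{e}nyi divergence on the simplex is the Augustin mean, which is unique \cite{N19}.

We show that for $\lambda<0$, uniqueness on both sides forces the symmetry. The closest earlier results are of two kinds. Campbell and Wong \cite[Theorem 3.19]{CW25} characterize \eqref{eqn:egr} as the only logarithmic divergence on the simplex that is invariant under perturbations. There the domain and the group are given, whereas here both are part of the conclusion. Secondly, there are several characterizations of symmetric cones and their determinants: by the self-scaling identities \cite{NT97,HG02}, by parallel third derivatives \cite{H13}, and by the existence of a gauge-reversing map \cite{Wa18,LRW25}. Recently, Wei \cite[Theorem 1.3]{Wei26} showed that a complete hyperbolic polynomial is a product of Jordan determinants as soon as the Hessian of its logarithmic barrier maps the cone onto the dual cone at one point. Our hypothesis involves no identity, algebraicity or order reversal (see Remark \ref{rmk:compare}).

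\subsection{Outline}
The main result is Theorem \ref{thm:main}. Let $\lambda<0$ and let $f$ be steep, which is the analogue of Legendre type. If every {\it two} weighted points have unique left and right barycenters, then $\R^{1+d}$ is a sum of simple Euclidean Jordan algebras $V_j$, and
\begin{equation}\label{eqn:jordan.egr}
|\lambda|\,{\bf L}_{\lambda,f}[u:u']=\log\Big(\sum_j w_j\tr\big(x^{(j)}\circ(z^{(j)})^{-1}\big)\Big)-\sum_j w_j\log\frac{\det x^{(j)}}{\det z^{(j)}},
\end{equation}
where $x^{(j)}$ and $z^{(j)}$ are the components of $(1,u)$ and $(1,u')$ in $V_j$. We call \eqref{eqn:jordan.egr} a {\it Jordan excess growth rate}. It reduces to \eqref{eqn:egr} when each $V_j$ is $\R$.

In Section \ref{sec:setup} we write the $\lambda$-duality as a duality of concave homogeneous functions $N$ and $N^*$, and state the theorem. In Section \ref{sec:one.sided} we show that uniqueness on one side is equivalent to convexity of the functions $t\mapsto\log N(\sum_ie^{t_i}x_i)$. Section \ref{sec:rigidity} is the core of the paper. There we prove that if $N$ and $N^*$ both have this property for two summands, then $N$ is a product of powers of Jordan determinants. In Section \ref{sec:statistics} we classify the corresponding $\lambda$-exponential families and give examples. Section \ref{sec:conclusion} concludes, and the Appendix treats $\lambda>0$.

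\section{$\lambda$-duality in homogeneous form}\label{sec:setup}
\subsection{Potentials}
Let $\Omega\subset\R^d$, $d\geq1$, be non-empty, open and convex.

\begin{definition}[Steep potential]
Let $\lambda\neq0$. A $\lambda$-potential is a differentiable function $f:\Omega\to\R$ such that $\frac1\lambda(e^{\lambda f}-1)$ is strictly convex. For $\lambda<0$, we say that $f$ is steep if
\begin{equation}\label{eqn:steep}
(1+|u|)\big(|\nabla f(u)|+|1-\lambda\nabla f(u)\cdot u|\big)\to\infty
\end{equation}
as $u$ leaves every compact subset of $\Omega$.
\end{definition}

For bounded $\Omega$, \eqref{eqn:steep} is the usual requirement that $|\nabla f|\to\infty$ at the boundary. In general it also imposes this requirement at the boundary points at infinity. From now on barycenters are taken with respect to ${\bf L}_{\lambda,f}$. The following result, proved in the Appendix, allows us to restrict attention to $\lambda<0$.

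\begin{proposition}\label{prop:positive}
If $\lambda>0$ and $f$ is a $\lambda$-potential, then every weighted data set has exactly one right barycenter and at most one left barycenter.
\end{proposition}

\subsection{Antinorms}
Let $V\neq\{0\}$ be a finite-dimensional real vector space with dual $V^*$. A {\it proper cone} is a non-empty open convex cone $C\subset V$ whose closure contains no line. Its dual $C^*=\{y\in V^*:\ip ay>0\text{ for all }a\in\cC\setminus\{0\}\}$ is again proper.

An {\it antinorm} (see \cite{P22}) is a concave function $N:C\to(0,\infty)$ which is homogeneous of degree one. It is monotone: $N(x+a)\geq N(x)$ for $a\in\cC$. Recall that a positive log-concave function which is homogeneous of degree one is concave. The {\it dual antinorm} on $C^*$, and the associated gap, are
\begin{equation}\label{eqn:D}
N^*(y)=\inf_{x\in C}\frac{\ip xy}{N(x)},\qquad D(x,y)=\log\frac{\ip xy}{N(x)N^*(y)}\geq0.
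\end{equation}
Here $N^*>0$ because $N$ is bounded above by a linear function. When the gradients exist we write
\[
x^\sharp=\nabla\log N(x),\qquad y^\flat=\nabla\log N^*(y).
\]
Euler's identity and concavity give
\begin{equation}\label{eqn:euler}
\ip x{x^\sharp}=1,\qquad N(z)\leq N(x)\ip z{x^\sharp},\quad z\in C.
\end{equation}
We call $N$ a {\it Legendre antinorm} if $\log N$ is differentiable and strictly concave, and $|x^\sharp|\to\infty$ whenever $x$ tends to a point of $\partial C$. By \eqref{eqn:euler}, the last condition holds if $N$ tends to $0$ at $\partial C$.

\begin{lemma}\label{lem:legendre}
If $N$ is a Legendre antinorm, then so is $N^*$, and $N^{**}=N$. The map $x\mapsto x^\sharp$ is a homeomorphism from $C$ onto $C^*$ with inverse $y\mapsto y^\flat$. Moreover, $D(x,y)=0$ if and only if $y$ is a positive multiple of $x^\sharp$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the closed convex extension of $-\log N$. Maximizing first along rays, we find that its convex conjugate satisfies $\Phi^*(-y)=-1-\log N^*(y)$ for $y\in C^*$, and $\Phi^*(-y)=\infty$ for $y\notin\cD$. So the interior of the domain of $\Phi^*$ is $-C^*$. The claims now follow from the duality of functions of Legendre type \cite[Theorem 26.5]{R70} and the equality case of Fenchel's inequality.
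\end{proof}

Given a $\lambda$-potential $f$ with $\lambda<0$, define
\[
C_\Omega=\{t(1,u):t>0,\ u\in\Omega\}\subset\R^{1+d},\qquad N_f\big(t(1,u)\big)=te^{\lambda f(u)}.
\]

\begin{lemma}\label{lem:homogenize}
The cone $C_\Omega$ is proper, and $N_f$ is an antinorm which is Legendre if and only if $f$ is steep. In that case, for $x=(1,u)$ and $z=(1,u')$,
\begin{equation}\label{eqn:L.as.D}
|\lambda|\,{\bf L}_{\lambda,f}[u:u']=D(x,z^\sharp).
\end{equation}
\end{lemma}
\begin{proof}
The function $e^{\lambda f}$ is positive and strictly concave, so $\Omega$ contains no line and $C_\Omega$ is proper. Its homogenization $N_f$ is concave, and strictly so on segments not contained in a ray. Hence $\log N_f$ is strictly concave. We have
\[
(1,u)^\sharp=\big(1-\lambda\nabla f(u)\cdot u,\ \lambda\nabla f(u)\big).
\]
The product $|x||x^\sharp|$ is at least $1$ and is constant on rays, and \eqref{eqn:steep} says that it tends to infinity as $x/|x|$ approaches $\partial C_\Omega$. This gives the equivalence. Finally, $\ip x{z^\sharp}=1+\lambda\nabla f(u')\cdot(u-u')$ and $N_f^*(z^\sharp)=1/N_f(z)$, which gives \eqref{eqn:L.as.D}.
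\end{proof}

Let $f$ be steep. By Lemmas \ref{lem:legendre} and \ref{lem:homogenize}, the points of $\Omega$ correspond bijectively both to the rays of $C=C_\Omega$ and to the rays of $C^*$. A right barycenter is a ray of $C^*$ which minimizes $\sum_i\mu_iD(x_i,\cdot)$, where $x_i\in C$ are arbitrary. A left barycenter is a ray of $C$ which minimizes $\sum_i\mu_iD(\cdot,y_i)$, where $y_i\in C^*$ are arbitrary. Thus {\it exchanging $N_f$ and $N_f^*$ exchanges the two problems}.

\subsection{Jordan algebras and the main theorem}
We recall some facts from \cite[Chapters III and IV]{FK94}. A {\it Euclidean Jordan algebra} is a Euclidean space $V$ with a commutative bilinear product $\circ$ and a unit $e$, such that multiplication by any element is self-adjoint and $x\circ(x^2\circ z)=x^2\circ(x\circ z)$. The basic example is the space $\mathrm{Sym}_r$ of real symmetric matrices with $x\circ z=\frac12(xz+zx)$. Every such algebra is a direct sum of simple ideals. The simple algebras are $\R$, the spin factors, the Hermitian matrices over $\R$, $\mathbb C$ or $\mathbb H$, and the $3\times3$ Hermitian matrices over the octonions.

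Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\xi_ic_i$, where $r$ is the rank and the $c_i$ are orthogonal primitive idempotents with sum $e$. One sets $\tr x=\sum_i\xi_i$ and $\det x=\prod_i\xi_i$. The elements with all $\xi_i>0$ form the {\it symmetric cone} of $V$. It is self-dual under $\tr(x\circ z)$, and primitive idempotents span extreme rays of its closure. On this cone $\log\det$ is strictly concave with gradient $x^{-1}$.

We also need the {\it Koecher--Vinberg theorem} \cite[Theorem III.3.1]{FK94}: if a proper cone is self-dual for some inner product, and its linear automorphisms act transitively on it, then it is the symmetric cone of a Euclidean Jordan algebra.

\begin{definition}[Jordan antinorm]
An antinorm $N$ on $C\subset V$ is Jordan if $V$ has the structure of a Euclidean Jordan algebra, with symmetric cone $C$ and simple ideals $V_1,\ldots,V_m$ of ranks $r_1,\ldots,r_m$, such that
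\begin{equation}\label{eqn:jordan.N}
N(x)=c\prod_{j=1}^m\big(\det x^{(j)}\big)^{w_j},\qquad c>0,\quad w_j>0,\quad\sum_{j=1}^mw_jr_j=1.
\end{equation}
\end{definition}

A Jordan antinorm is Legendre. Identifying $V^*$ with $V$ by the trace form, $x^\sharp$ has components $w_j(x^{(j)})^{-1}$. Hence $N^*(y)=c^{-1}\prod_j\det(y^{(j)}/w_j)^{w_j}$ is again Jordan, and $D(x,z^\sharp)$ is the right hand side of \eqref{eqn:jordan.egr}.

\begin{theorem}[Main result]\label{thm:main}
Let $\lambda<0$ and let $f$ be a steep $\lambda$-potential on $\Omega$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Any two points, with any weights, have unique left and right barycenters.
\item[(ii)] For infinitely many $n$, any $n$ points (not necessarily distinct) with equal weights have unique left and right barycenters.
\item[(iii)] Every finite weighted data set has unique left and right barycenters.
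\item[(iv)] $N_f$ is a Jordan antinorm.
\end{enumerate}
When they hold, $|\lambda|\,{\bf L}_{\lambda,f}$ is the Jordan excess growth rate \eqref{eqn:jordan.egr}.
\end{theorem}

The proof is completed in Section \ref{sec:proof.main}.

\section{Uniqueness on one side}\label{sec:one.sided}
\subsection{Multiplicative convexity}

\begin{definition}[Multiplicative convexity]
An antinorm $N$ is multiplicatively convex of order $k$ if, for all $x_1,\ldots,x_k\in C$, the function
\begin{equation}\label{eqn:Psi}
\Psi(t)=\log N\Big(\sum_{i=1}^ke^{t_i}x_i\Big)
\end{equation}
is convex on $\R^k$.
\end{definition}

By homogeneity, order $2$ means that $t\mapsto\log N(e^tx_1+x_2)$ is convex on $\R$.

\begin{lemma}\label{lem:support}
Let $N$ be differentiable and multiplicatively convex of order $k$. Let $a_1,\ldots,a_k\in\cC$ and suppose $x=\sum_ia_i\in C$. Then $t\mapsto\log N(\sum_ie^{t_i}a_i)$ is convex, and
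\begin{equation}\label{eqn:support}
N\Big(\sum_i\alpha_ia_i\Big)\geq N(x)\prod_i\alpha_i^{\ip{a_i}{x^\sharp}},\qquad\alpha_1,\ldots,\alpha_k>0.
\end{equation}
\end{lemma}
\begin{proof}
We have $\sum_i\alpha_ia_i\in(\min_i\alpha_i)x+\cC\subset C$. Convexity follows on replacing $a_i$ by $a_i+\epsilon x$ and letting $\epsilon\downarrow0$. The tangent inequality at $t=0$ is \eqref{eqn:support}.
\end{proof}

For $N=\det^{1/r}$ on $\mathrm{Sym}_r$ and matrices $a_i$ of rank one, \eqref{eqn:support} is the Ball--Barthe inequality (see \cite{B98}). Its usual proof gives the next lemma.

\begin{lemma}\label{lem:polynomial}
Let $N=\prod_jP_j^{\beta_j}$ be an antinorm, where $\beta_j\geq0$ and each $P_j$ is a homogeneous polynomial, positive on $C$, whose symmetric multilinear form is non-negative on $C\times\cdots\times C$. Then $N$ is multiplicatively convex of all orders. In particular, this holds for Jordan antinorms.
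\end{lemma}
\begin{proof}
The polynomial $\alpha\mapsto P_j(\sum_i\alpha_ix_i)$ has non-negative coefficients, so $P_j(\sum_ie^{t_i}x_i)$ is log-convex in $t$. By G\aa rding's theorem \cite{G59}, the multilinear form of a hyperbolic polynomial is positive on its hyperbolicity cone. Jordan determinants are hyperbolic by the spectral decomposition.
\end{proof}

\subsection{Linking to barycenters}
Let $N$ be a Legendre antinorm. For $x_1,\ldots,x_k\in C$ with convex hull $P$, and $\mu$ in the closed unit simplex, define on $C^*$
\[
J_\mu(y)=\sum_i\mu_i\log\ip{x_i}y-\log N^*(y),\qquad T(y)=\Big(\sum_i\frac{\mu_ix_i}{\ip{x_i}y}\Big)^\sharp.
\]
The function $J_\mu$ is constant on rays and differs from $\sum_i\mu_iD(x_i,\cdot)$ by a constant. Rescaling the $x_i$ adds a constant to $J_\mu$ and does not change $T$. The descent property below is a homogeneous form of \cite[Theorem 1]{TWYZ25}.

\begin{lemma}\label{lem:existence}
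The function $J_\mu$ attains its minimum. Every minimizer is a fixed point of $T$, and its ray meets the compact set $P^\sharp=\{x^\sharp:x\in P\}$.
\end{lemma}
\begin{proof}
Given $y$, let $z=\sum_i\mu_ix_i/\ip{x_i}y$, so that $\ip zy=1=\ip z{T(y)}$. By Jensen's inequality,
\[
\sum_i\mu_i\log\frac{\ip{x_i}{T(y)}}{\ip{x_i}y}\leq\log\ip z{T(y)}=0.
\]
Since $N^*(T(y))=1/N(z)$, we get $J_\mu(T(y))\leq J_\mu(y)-D(z,y)$. Moreover, $D(z,y)=0$ only if $y=z^\sharp=T(y)$. It remains to note that the ray of $T(y)$ always meets $P^\sharp$.
\end{proof}

\begin{proposition}\label{prop:one.sided}
Let $N$ be a Legendre antinorm and let $k\geq2$.
\begin{enumerate}
\item[(a)] If $N$ is multiplicatively convex of order $k$, then $J_\mu$ has exactly one minimizing ray for all $x_1,\ldots,x_k$ and $\mu$.
\item[(b)] Otherwise, there are $k$ weighted points with at least two minimizing rays. For every sufficiently large $n$, there are also $n$ equally weighted points with at least two minimizing rays.
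\end{enumerate}
\end{proposition}

Part (b) is an instance of the principle that unique minimizers under all linear perturbations force convexity; see for example \cite{S93}. We give a direct argument which also covers equal weights.

\begin{proof}
(a) Let $y_0$ be a minimizer, and rescale the data so that $\ip{x_i}{y_0}=1$. By Lemma \ref{lem:existence}, $y_0=z^\sharp$ with $z=\sum_i\mu_ix_i$. Hence $J_\mu(y_0)=\log N(z)$. Choose $\epsilon>0$ such that all the points $x_i'=(1+\epsilon)x_i-\epsilon z$ lie in $C$. Then $z=\sum_i\mu_ix_i'$ and $\ip{x_i'}{z^\sharp}=1$.

For $y\in C^*$, apply \eqref{eqn:support} with $a_i=\mu_ix_i'$ and $\alpha_i=1/\ip{x_i'}y$. Since $\ip{\sum_i\alpha_ia_i}y=1$, the left hand side is at most $1/N^*(y)$. Thus
\[
\sum_i\mu_i\log\ip{x_i'}y\geq\log\big(N(z)N^*(y)\big).
\]
As $x_i=(x_i'+\epsilon z)/(1+\epsilon)$, concavity of the logarithm gives
\[
J_\mu(y)\geq\frac{\log(N(z)N^*(y))+\epsilon\log\ip zy}{1+\epsilon}-\log N^*(y)=J_\mu(y_0)+\frac\epsilon{1+\epsilon}D(z,y).
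\]
The last term is positive off the ray of $y_0$.

(b) Choose $x_1,\ldots,x_k$ such that \eqref{eqn:Psi} is not convex, and let $h(\mu)=-\sum_i\mu_i\log\mu_i$. By Jensen's inequality,
\begin{equation}\label{eqn:gibbs}
\log\sum_ie^{t_i}\ip{x_i}y-\log N^*(y)\geq\mu\cdot t+h(\mu)+J_\mu(y),
\end{equation}
with equality when $\mu_i$ is proportional to $e^{t_i}\ip{x_i}y$. The minimum of the left hand side over $y$ is $\Psi(t)$. So $\Psi$ dominates each of the affine functions $A_\mu(t)=\mu\cdot t+h(\mu)+\min J_\mu$. Since $\Psi$ is not convex, there is $t^0$ with
\[
\delta:=\Psi(t^0)-\sup_\mu A_\mu(t^0)>0.
\]

We claim that no continuous map $\mu\mapsto y(\mu)\in C^*$ on the closed simplex satisfies
\begin{equation}\label{eqn:selection}
J_\mu(y(\mu))<\min J_\mu+\delta\quad\text{for all }\mu.
\end{equation}
Indeed, given such a map, Brouwer's fixed point theorem yields $\mu$ such that $\mu_i$ is proportional to $e^{t_i^0}\ip{x_i}{y(\mu)}$. Equality then holds in \eqref{eqn:gibbs} at $(t^0,y(\mu))$, and so $\Psi(t^0)<A_\mu(t^0)+\delta$. This contradicts the definition of $\delta$.

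If each $J_\mu$ had a unique minimizing ray, this ray would depend continuously on $\mu$, by the compactness in Lemma \ref{lem:existence}. Its unit vector would satisfy \eqref{eqn:selection}. This proves the first statement.

For the second, let $X_\mu:[0,1)\to P$ be the step function which takes the values $x_1,\ldots,x_k$ on consecutive intervals of lengths $\mu_1,\ldots,\mu_k$. The points
\[
z_j(\mu)=n\int_{(j-1)/n}^{j/n}X_\mu(\tau)\,\mathrm d\tau\in P,\qquad j=1,\ldots,n,
\]
depend continuously on $\mu$. The constant $B=\max_{i,j}\sup_{y\in C^*}\log(\ip{x_i}y/\ip{x_j}y)$ is finite because the $x_i$ lie in the open cone. Since $X_\mu$ is constant on all but at most $k-1$ of the $n$ intervals, the functional $J$ of the equally weighted points $z_j(\mu)$ differs from $J_\mu$ by at most $(k-1)B/n$ on all of $C^*$. If it had a unique minimizing ray for every $\mu$, that ray would again be continuous in $\mu$. It would satisfy \eqref{eqn:selection} whenever $n>2(k-1)B/\delta$, which is impossible.
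\end{proof}

\section{Rigidity under two-sided uniqueness}\label{sec:rigidity}
Call an antinorm {\it strictly monotone} if $N(x+a)>N(x)$ for all $x\in C$ and $a\in\cC\setminus\{0\}$. Legendre antinorms have this property, since $x^\sharp\in C^*$. The following theorem assumes no differentiability and no boundary condition.

\begin{theorem}[Characterization of Jordan determinants]\label{thm:rigidity}
Let $N$ be a strictly monotone antinorm on a proper cone. If $N$ and $N^*$ are both multiplicatively convex of order $2$, then $N$ is Jordan.
\end{theorem}

\begin{remark}[Comparison with order reversal]\label{rmk:compare}
Suppose $N$ is $C^2$, and let $H_x=-\nabla^2\log N(x)$. Since $H_xx=x^\sharp$, multiplicative convexity of order $2$ says that
\[
\ip a{H_xa'}\geq0\quad\text{for }a,a'\in\cC\text{ with }a+a'=x.
\]
The map $x\mapsto x^\sharp$ reverses the order exactly when this inequality holds for {\it all} $a,a'\in\cC$. That stronger condition, for both $N$ and $N^*$, makes $x\mapsto x^\sharp$ gauge-reversing in the sense of Walsh \cite{Wa18}. It holds for self-scaled barriers, so Theorem \ref{thm:rigidity} contains their classification \cite{HG02}.

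For a single antinorm the two conditions differ. Take $N^8=(x_1x_2x_3)^2(x_1x_2+x_3^2)$ on $(0,\infty)^3$. The matrix $(8x_ix_j(H_x)_{ij})$ dominates $2I-\frac14vv^\top\succ0$, where $v=(1,1,-2)$, so $N$ is a Legendre antinorm. It is multiplicatively convex of all orders by Lemma \ref{lem:polynomial}, but $(H_x)_{12}<0$ everywhere.
\end{remark}

Throughout Sections \ref{sec:tight} and \ref{sec:structure}, $N$ satisfies the hypotheses of Theorem \ref{thm:rigidity}. The idea is to single out, by an extremal problem at one point, directions along which $N$ is an exact power. These directions turn out not to depend on the point, and they will be the elements of rank one in an ideal of the algebra.

\subsection{Tight pairs}\label{sec:tight}

\begin{lemma}\label{lem:C1}
Both $N$ and $N^*$ are $C^1$, and $\log N$ is strictly concave. For $x\in C$ we have $x^\sharp\in C^*$ and $N(x)N^*(x^\sharp)=1$. If $x\in C$ and $y\in C^*$ satisfy $N(x)N^*(y)=\ip xy=1$, then $y=x^\sharp$ and $x=y^\flat$.
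\end{lemma}
\begin{proof}
Let $a\in C\cap(x-C)$. The function $s\mapsto\log N(x+sa)$ is concave, and it becomes convex after the substitution $s=e^t-1$. Hence its one-sided derivatives at $0$ agree. Such vectors $a$ include a basis of $V$, so $N$ is $C^1$ by \cite[Theorems 25.2 and 25.5]{R70}. The same argument applies to $N^*$.

Taking $z=x+a$ in \eqref{eqn:euler}, strict monotonicity gives $\ip a{x^\sharp}>0$ for all $a\in\cC\setminus\{0\}$. Thus $x^\sharp\in C^*$, and \eqref{eqn:euler} shows that $N^*(x^\sharp)=1/N(x)$. The last claim is the first order condition at a zero of $D\geq0$. In particular $(x^\sharp)^\flat=x$. So the gradient of $\log N$ is injective, and $\log N$ is strictly concave.
\end{proof}

For $x\in C$, let $w(x)$ be the largest constant such that
\begin{equation}\label{eqn:w}
w(x)\ip ab\leq\ip a{x^\sharp}\ip xb,\qquad a\in\cC\setminus\{0\},\quad b\in\cD\setminus\{0\}.
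\end{equation}
We say that $(a,b)$ is {\it tight at $x$} if equality holds. The right hand side is positive, so by compactness $w(x)>0$ and tight pairs exist. We also use the gauge
\begin{equation}\label{eqn:gauge}
M(a/x)=\max_{b\in\cD\setminus\{0\}}\frac{\ip ab}{\ip xb}=\min\{t:tx-a\in\cC\}.
\end{equation}
In these terms \eqref{eqn:w} reads $w(x)M(a/x)\leq\ip a{x^\sharp}$, with equality if and only if $a$ belongs to a tight pair at $x$.

\begin{lemma}[Exact powers]\label{lem:flat}
Let $(a,b)$ be tight at $x$, scaled so that $\ip a{x^\sharp}=\ip xb=w(x)$. Then, for $t>-1$,
\begin{equation}\label{eqn:flat}
N(x+ta)=(1+t)^{w(x)}N(x),\qquad(x+ta)^\sharp=x^\sharp-\frac t{1+t}\,b.
\end{equation}
\end{lemma}
\begin{proof}
Write $w=w(x)$. Tightness gives $\ip ab=w$. Applying \eqref{eqn:w} with $a$ fixed and an arbitrary second vector shows that $a':=x-a\in\cC$. In the same way, $b':=x^\sharp-b\in\cD$. We have
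\[
\ip{a'}b=\ip a{b'}=0,\qquad\ip{a'}{b'}=1-w.
\]
Let $\alpha=1+t$. Apply \eqref{eqn:support} to $N$ at $x=a+a'$, and to $N^*$ at $x^\sharp=b+b'$, recalling that $(x^\sharp)^\flat=x$. This gives
\[
N(\alpha a+a')\geq\alpha^wN(x),\qquad N^*(\alpha^{-1}b+b')\geq\alpha^{-w}N^*(x^\sharp).
\]
Multiplying these and using \eqref{eqn:D}, we obtain
\[
1\leq N(\alpha a+a')\,N^*(\alpha^{-1}b+b')\leq\ip{\alpha a+a'}{\alpha^{-1}b+b'}=1.
\]
So all these inequalities are equalities. This proves the first identity in \eqref{eqn:flat}, and the second follows from Lemma \ref{lem:C1}.
\end{proof}

\begin{lemma}[Independence of the base point]\label{lem:constant}
The function $w(x)$ is equal to a constant $w$. If $a$ belongs to a tight pair at one point of $C$, then it does so at every point, that is,
\begin{equation}\label{eqn:rank.one}
\ip a{z^\sharp}=wM(a/z),\qquad z\in C.
\end{equation}
Furthermore, $N$ is a Legendre antinorm.
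\end{lemma}
\begin{proof}
Let $(a,b)$ be tight at $x$ and scaled as in Lemma \ref{lem:flat}. Let $z\in C$ and $M=M(a/z)>0$, and choose $c>0$ with $cx-z\in\cC$. Apply \eqref{eqn:support} to the decomposition $z=a/M+(z-a/M)$, and then use monotonicity and \eqref{eqn:flat}. For $t>0$ we get
\[
(1+t)^{\ip a{z^\sharp}/M}N(z)\leq N\Big(z+\frac tMa\Big)\leq N\Big(cx+\frac tMa\Big)=c\Big(1+\frac t{cM}\Big)^{w(x)}N(x).
\]
Letting $t\to\infty$ gives the second inequality in
\[
w(z)\leq\frac{\ip a{z^\sharp}}{M(a/z)}\leq w(x),
\]
and the first is \eqref{eqn:w}. Since $x$ and $z$ are arbitrary, $w$ is constant and \eqref{eqn:rank.one} holds.

Now let $x$ tend to $z_0\in\partial C$. Choose $b\in\cD\setminus\{0\}$ with $\ip{z_0}b=0$, and any $a\in C$. By \eqref{eqn:w}, $\ip a{x^\sharp}\geq w\ip ab/\ip xb\to\infty$. Hence $N$ is Legendre.
\end{proof}

By Lemma \ref{lem:legendre}, the situation is now symmetric in $N$ and $N^*$, and \eqref{eqn:w} is unchanged when they are exchanged. Let $R\subset\cC$ and $R^*\subset\cD$ be the sets of first and second members of tight pairs. They are non-empty and invariant under positive scaling. By Lemma \ref{lem:constant} and its dual, neither depends on the base point. Put
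\[
U=\operatorname{span}R,\qquad W=\operatorname{span}R^*.
\]
The next lemma is analogous to the differentiation of gauge-reversing maps along extreme directions in \cite{LRW25}.

\begin{lemma}\label{lem:H}
For $v\in U$, the function $g_v(x)=\ip v{x^\sharp}$ is $C^1$ on $C$. For each $x\in C$, the formula $H_xv=-\nabla g_v(x)$ defines a linear isomorphism $H_x:U\to W$, and $H_xR=R^*$.
\end{lemma}
\begin{proof}
Let $a\in R$. By \eqref{eqn:rank.one}, $g_a(x)$ is the maximum of $w\ip ab/\ip xb$ over the unit vectors $b\in\cD$. The maximizers are the $b$ for which $(a,b)$ is tight at $x$. By the second identity in \eqref{eqn:flat}, there is only one such unit vector. By the envelope theorem $g_a$ is $C^1$, and
\[
H_xa=\frac{w\ip ab}{\ip xb^2}\,b\in R^*.
\]
Every element of $R^*$ belongs to a tight pair at $x$, so $H_xR=R^*$. Since $g_v$ is linear in $v$, it is $C^1$ for all $v\in U$, and $H_x$ maps $U$ linearly onto $W$. Thus $\dim U\geq\dim W$, and by symmetry the dimensions are equal.
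\end{proof}

\subsection{Recovering the algebra}\label{sec:structure}

\begin{lemma}[Splitting]\label{lem:split}
If $U\neq V$, then $C=C_1\times C_2$ for a non-trivial decomposition $V=U_1\oplus U_2$, and
\[
N(x_1,x_2)=N_1(x_1)^{\omega_1}N_2(x_2)^{\omega_2},\qquad\omega_1,\omega_2>0,\quad\omega_1+\omega_2=1,
\]
where $N_1$ and $N_2$ satisfy the hypotheses of Theorem \ref{thm:rigidity}.
\end{lemma}
\begin{proof}
Let $U_1=U$, and let $U_2\subset V$ be the annihilator of $W$. For $v\in U_1$ we have $\nabla g_v\in W$, so $g_v$ is constant on each convex set $C\cap(x+U_2)$. If $v\in U_1\cap U_2$, then $\log N$ is affine in the direction $v$, which forces $v=0$. Since $\dim U=\dim W$, we get $V=U_1\oplus U_2$.

Let $C_j$ be the projection of $C$ to $U_j$, which is an open convex cone. We have just seen that the partial gradient of $\log N$ along $U_1$ depends only on $x_1\in C_1$. It is locally a gradient and $C_1$ is convex, so it equals $\nabla\ell_1$ for a $C^1$ function $\ell_1$ on $C_1$. Then $\log N-\ell_1$ is constant on each set $C\cap(x+U_1)$. Therefore
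\[
\log N(x_1,x_2)=\ell_1(x_1)+\ell_2(x_2)\quad\text{on }C,
\]
where $\ell_2$ is $C^1$ on $C_2$. Each $\ell_j$ is locally concave, hence concave. The right hand side is $C^1$ on all of $C_1\times C_2$, while $|x^\sharp|\to\infty$ at $\partial C$. So the connected set $C_1\times C_2\supset C$ does not meet $\partial C$, and $C=C_1\times C_2$. In particular each $C_j$ is proper.

Euler's identity reads $\ip{x_1}{\nabla\ell_1(x_1)}+\ip{x_2}{\nabla\ell_2(x_2)}=1$, so the two terms are constants $\omega_1$ and $\omega_2$. They are positive because $x_j\in\cC\setminus\{0\}$ and $x^\sharp\in C^*$. The function $N_j=e^{\ell_j/\omega_j}$ is homogeneous of degree one and log-concave. So it is an antinorm, and it inherits strict monotonicity from $N$. Optimizing the scales of $x_1$ and $x_2$ by the weighted arithmetic-geometric mean inequality, we find
\[
N^*(y_1,y_2)=\big(N_1^*(y_1)/\omega_1\big)^{\omega_1}\big(N_2^*(y_2)/\omega_2\big)^{\omega_2}.
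\]
Finally, Lemma \ref{lem:support} with $a_1=(x_1,0)$ and $a_2=(x_1',x_2)$ shows that $t\mapsto\log N_1(e^tx_1+x_1')$ is convex. The same argument applies to $N_2$, $N_1^*$ and $N_2^*$.
\end{proof}

\begin{lemma}\label{lem:span}
If $U=V$, then $C$ is the symmetric cone of a Euclidean Jordan algebra and $N$ is a multiple of $\det^w$.
\end{lemma}
\begin{proof}
We first show that $R^*$ generates $\cD$. Let $z\in\partial C$ be a point at which $\cC$ has a unique supporting hyperplane, with normal $b\in\cD\setminus\{0\}$. Since $R$ spans $V$, there is $a\in R$ with $\ip ab>0$. The point $x=z+a$ lies in $C$. Otherwise some non-zero element of $\cD$ would vanish at $x$, hence at both $z$ and $a$, and it would have to be a multiple of $b$. Now
\[
M(a/x)\leq1=\frac{\ip ab}{\ip xb},
\]
so $b$ attains the maximum in \eqref{eqn:gauge}. By \eqref{eqn:rank.one}, $(a,b)$ is tight at $x$, and so $b\in R^*$. A closed convex set with non-empty interior is the intersection of its supporting half-spaces at such points $z$ \cite[Theorem 18.8]{R70}. Hence $\cD$ is the closed convex cone generated by $R^*$. Since $W=V^*$, by symmetry $R$ generates $\cC$. Lemma \ref{lem:H} now gives
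\begin{equation}\label{eqn:HC}
H_xC=C^*,\qquad x\in C.
\end{equation}

By Lemma \ref{lem:H} again, $\log N$ is $C^2$ and $H_x=-\nabla^2\log N(x)$ is invertible, hence positive definite. Fix $x_0\in C$. By \eqref{eqn:HC}, $C$ is self-dual for the inner product $\ip\cdot{H_{x_0}\cdot}$.

For transitivity we use the scaling point of Nesterov and Todd \cite{NT97}. Given $z,z'\in C$, the function
\[
x\mapsto\ip z{x^\sharp}+\ip x{H_{x_0}z'}
\]
is at least a positive multiple of $|x^\sharp|+|x|$, so it attains its minimum in $C$. At a minimizer, $H_xz=H_{x_0}z'$. Thus $H_{x_0}^{-1}H_x$ is an automorphism of $C$ which sends $z$ to $z'$. By the Koecher--Vinberg theorem, $C$ is the symmetric cone of a Euclidean Jordan algebra.

It remains to identify $N$. The set $R\cup\{0\}=\{a\in\cC:\ip a{x_0^\sharp}=wM(a/x_0)\}$ is closed and generates $\cC$. So it contains every extreme ray, and in particular every primitive idempotent. Let $x=\sum_i\xi_ic_i\in C$ be a spectral decomposition. Then $M(c_i/x)=1/\xi_i$, and \eqref{eqn:rank.one} gives
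\[
\frac\partial{\partial\xi_i}\log N\Big(\sum_j\xi_jc_j\Big)=\ip{c_i}{x^\sharp}=\frac w{\xi_i}.
\]
Integrating from $\xi=(1,\ldots,1)$, we get $N(x)=N(e)(\det x)^w$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proof.main}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
We use induction on $\dim V$. If $U=V$, which is always the case in dimension one, apply Lemma \ref{lem:span}. Otherwise, the antinorms $N_1$ and $N_2$ of Lemma \ref{lem:split} are Jordan by induction, and then so is $N_1^{\omega_1}N_2^{\omega_2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (i) and (ii). Assume (i) or (ii). By Proposition \ref{prop:one.sided}(b) with $k=2$, applied to right and then to left barycenters, $N_f$ and $N_f^*$ are multiplicatively convex of order $2$. Theorem \ref{thm:rigidity} gives (iv). If (iv) holds, then $N_f$ and $N_f^*$ are both Jordan, so (iii) follows from Lemma \ref{lem:polynomial} and Proposition \ref{prop:one.sided}(a). The formula \eqref{eqn:jordan.egr} follows from \eqref{eqn:L.as.D}.
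\end{proof}

\begin{remark}[Role of steepness]
The theorem is global, and it fails without steepness. Let $f$ be smooth with $\nabla^2f+\lambda\nabla f\nabla f^\top\succ0$. On the diagonal, this matrix is the Hessian of ${\bf L}_{\lambda,f}$ in either argument. So after restricting $f$ to a small ball, both sums in \eqref{eqn:barycenters} are strictly convex.
\end{remark}

\begin{remark}[Polytopes]
A simple algebra of rank at least two has infinitely many primitive idempotents. Hence, if $\Omega$ is the interior of a polytope, the conditions of Theorem \ref{thm:main} hold only when $\Omega$ is a simplex and $|\lambda|\,{\bf L}_{\lambda,f}$ is \eqref{eqn:egr} in barycentric coordinates. This characterizes the classical excess growth rate without an invariance axiom. On a square, every steep potential with $\lambda<0$ has a non-unique barycenter.
\end{remark}

\section{Statistical consequences}\label{sec:statistics}
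\subsection{Projected Wishart families}
Let $\lambda<0$, $s=-1/\lambda$ and $q=1-\lambda$. Consider a $\lambda$-exponential family \cite[Definition 3.1]{WZ22}
\[
p_\vartheta=(1+\lambda\vartheta\cdot F)^{1/\lambda}e^{-\varphi_\lambda(\vartheta)},\qquad\vartheta\in\Omega,
\]
with reference measure $\nu$ on a state space $\mathcal X$ and natural parameter set $\Omega\subset\R^d$.

\begin{condition}\label{con:family}
The family satisfies \cite[Condition 3.10]{WZ22}. That is, $\Omega$ is non-empty and open, differentiation under the integral sign is allowed, the support does not depend on $\vartheta$, the statistics are linearly independent, and $\frac1\lambda(e^{\lambda\varphi_\lambda}-1)$ has positive definite Hessian. In addition, $\varphi_\lambda$ is steep.
\end{condition}

By \cite[Theorem 3.14]{WZ22},
\[
{\bf L}_{\lambda,\varphi_\lambda}[\vartheta:\vartheta']=\Ren(p_{\vartheta'}\|p_\vartheta):=\frac1{q-1}\log\int p_{\vartheta'}^qp_\vartheta^{1-q}\,\mathrm d\nu.
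\]
So the left and right barycenters minimize, respectively,
\begin{equation}\label{eqn:renyi.barycenters}
\sum_i\mu_i\Ren(p_{\vartheta_i}\|p_\vartheta)\qquad\text{and}\qquad\sum_i\mu_i\Ren(p_\vartheta\|p_{\vartheta_i})
\end{equation}
over $\vartheta\in\Omega$. With $Y=(1,\lambda F)$ and $N=N_{\varphi_\lambda}$, the normalization of the densities reads
\begin{equation}\label{eqn:N.integral}
N(x)^{-s}=\int\ip xY^{-s}\,\mathrm d\nu,\qquad x\in C_\Omega.
\end{equation}

We recall Gindikin's theorem \cite[Theorem VII.3.1]{FK94}. Let $V_j$ be simple, of rank $r$ and dimension $r+\gamma r(r-1)/2$. For $\kappa>0$, the function $\det^{-\kappa}$ is the Laplace transform of a positive measure if and only if $\kappa$ belongs to
\[
\Lambda(V_j)=\Big\{\frac{i\gamma}2:1\leq i\leq r-1\Big\}\cup\Big(\frac{(r-1)\gamma}2,\infty\Big).
\]
Let $V=\bigoplus_jV_j$ have symmetric cone $C$, and let $\kappa_j\in\Lambda(V_j)$. Write $\Delta_\kappa(x)=\prod_j(\det x^{(j)})^{\kappa_j}$. A {\it Wishart variable} with shape $\kappa$ and parameter $x\in C$ is a random element $Z$ of $\cD$ with
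\[
\mathbb E\,e^{-\ip zZ}=\frac{\Delta_\kappa(x)}{\Delta_\kappa(x+z)},\qquad x+z\in C.
\]

\begin{definition}[Projected Wishart family]
The family is projected Wishart if $C_\Omega$ is the symmetric cone of a Euclidean Jordan algebra $\bigoplus_jV_j$, and there are $\kappa_j\in\Lambda(V_j)$ with $\sum_j\kappa_jr_j=-1/\lambda$ such that the following holds. For each $\vartheta$, the ray through $Y$ has under $p_\vartheta$ the law of the ray through a Wishart variable with shape $\kappa$ and parameter $(1,\vartheta)$.
\end{definition}

\begin{theorem}[Classification of the families]\label{thm:wishart}
Under Condition \ref{con:family}, both problems in \eqref{eqn:renyi.barycenters} have unique solutions for all weighted pairs (equivalently, for all finite weighted data sets) if and only if the family is projected Wishart. Every Euclidean Jordan algebra of dimension at least two occurs, with every shape $\kappa\in\prod_j\Lambda(V_j)$.
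\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, we must show that $N$ is Jordan if and only if the family is projected Wishart. Let $x=(1,\vartheta)$, and consider on $(0,\infty)\times\mathcal X$ the measure
\[
\frac{N(x)^s}{\Gamma(s)}\,e^{-t\ip xY}\,t^{s-1}\,\mathrm dt\,\mathrm d\nu.
\]
Its second marginal is $p_\vartheta\,\mathrm d\nu$. By \eqref{eqn:N.integral}, the variable $Z=tY$ satisfies
\[
\mathbb E\,e^{-\ip zZ}=\big(N(x)/N(x+z)\big)^s,\qquad x+z\in C_\Omega.
\]
Suppose $N$ has the form \eqref{eqn:jordan.N}. Taking $z\in V_j$, Gindikin's theorem gives $\kappa_j:=sw_j\in\Lambda(V_j)$. So $Z$ is Wishart, and it spans the same ray as $Y$.

For the converse, let $\kappa$ be a shape with $\sum_j\kappa_jr_j=s$. The measure on $\cD$ with Laplace transform $1/\Delta_\kappa$ is homogeneous of degree $s$. In polar coordinates it therefore has the form $t^{s-1}\mathrm dt\,\sigma(\mathrm d\omega)/\Gamma(s)$, where $\sigma$ is a finite measure on the compact base $\{\omega\in\cD:\ip e\omega=1\}$. Hence
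\begin{equation}\label{eqn:sigma}
\Delta_\kappa(x)^{-1}=\int\ip x\omega^{-s}\,\sigma(\mathrm d\omega),
\end{equation}
and the ray of a Wishart variable with parameter $x$ has law $\Delta_\kappa(x)\ip x\omega^{-s}\sigma(\mathrm d\omega)$. Suppose the family is projected Wishart, and let $z\in C$. The ratio $(\ip xY/\ip zY)^s$ depends only on the ray of $Y$. Computing its mean by \eqref{eqn:N.integral} and by \eqref{eqn:sigma} gives $(N(x)/N(z))^s=\Delta_\kappa(x)/\Delta_\kappa(z)$. So $N$ is Jordan.

Finally, let an algebra and a shape be given, and put $\lambda=-1/\sum_j\kappa_jr_j$. Choose linear coordinates with $e=(1,0,\ldots,0)$ and $x_0=\tr x/\tr e$. In the dual coordinates, take $\nu=\sigma$ and $F(\omega)=(\omega_1,\ldots,\omega_d)/\lambda$. The integral in \eqref{eqn:sigma} is finite on $C$, and infinite on $\partial C$ by monotone convergence. The natural parameter set is convex, so it equals $\{\vartheta:(1,\vartheta)\in C\}$. This family is projected Wishart. It satisfies Condition \ref{con:family} because the base is compact and $N=\Delta_\kappa^{1/s}$.
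\end{proof}

\subsection{Examples}

\begin{example}[Cauchy, $q$-Gaussian and Dirichlet]
The three families worked out in \cite[Examples 3.16--3.18]{WZ22} are projected Wishart when $\lambda<0$, as one reads off from their potentials. The Cauchy location-scale family corresponds to $\mathrm{Sym}_2$ with shape $\frac12$. The $q$-Gaussian scale family with $1<q<3$ corresponds to $\R\oplus\R$ with shape $(\frac1{q-1}-\frac12,\frac12)$. The Dirichlet perturbation model corresponds to $1+d$ copies of $\R$ with equal shapes.
\end{example}

\begin{example}[Multivariate $t$-distribution]
Consider the location-scatter $t$-family on $\R^n$ with $k>0$ degrees of freedom, for which $s=(k+n)/2$ \cite[Example 4.5]{WZ22}. Its densities are proportional to $(\zeta^\top A\zeta)^{-s}$, where $\zeta=(1,\xi)$, $\xi\in\R^n$, and $A$ ranges over the cone of positive definite matrices indexed by $0,\ldots,n$. Let $A'$ be the block indexed by $1,\ldots,n$. Completing the square in \eqref{eqn:N.integral} gives
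\[
N(A)^{k+n}=c\,(\det A)^k(\det A')^{1-k}.
\]
This tends to $0$ at the boundary, so the family is steep. Let $v$ be the $0$-th column of $A^{-1}$. Then $B=(k+n)A^\sharp=A^{-1}+(k-1)vv^\top/v_0$ satisfies $B_{00}=kv_0=k\det A'/\det A$ and $\det B=k/\det A$. Since $N^*(A^\sharp)=1/N(A)$, it follows that
\[
N^*(B)^{k+n}=c'\,(\det B)\,B_{00}^{\,k-1}.
\]
Lemma \ref{lem:polynomial} applies to $N$ when $k\leq1$, and to $N^*$ when $k\geq1$. On the other hand, $N$ is Jordan only for $k=1$. By Proposition \ref{prop:one.sided} and Theorem \ref{thm:main}, the first problem in \eqref{eqn:renyi.barycenters} always has a unique solution if and only if $k\geq1$, and the second does if and only if $k\leq1$. The range $k\geq1$ is also the one in which Kent and Tyler \cite{KT91} obtain uniqueness of the maximum likelihood estimate.
\end{example}

\begin{example}[Finite simplex]
For $q>1$, the R\'{e}nyi divergence on the open $d$-simplex is, in escort coordinates, the $\lambda$-logarithmic divergence with
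\[
N(x)=\Big(\sum_{i=0}^dx_i^{1/q}\Big)^q,\qquad x\in(0,\infty)^{1+d};
\]
see \cite[Example 2.7]{WZ22}. This Legendre antinorm is multiplicatively convex of all orders, since sums and positive powers of log-convex functions are log-convex. This agrees with the uniqueness of the Augustin mean. It does not vanish on the boundary, so it is not Jordan. Hence there are two distributions and weights for which $p\mapsto\sum_i\mu_i\Ren(p\|p_i)$ has more than one global minimizer.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Many properties of Bregman divergences pass unchanged to $\lambda$-logarithmic divergences. We have shown that for $\lambda<0$ the uniqueness of barycenters does not. For steep potentials it holds on both sides only for the Jordan excess growth rates, which in each dimension come from finitely many algebras. Table \ref{tab:summary} summarizes the results.

\begin{table}[h!]
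\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Uniqueness of} & $\lambda\geq0$ & $\lambda<0$, $f$ steep\\ \hline
right barycenters & always & $N_f$ multiplicatively convex of all orders\\ \hline
left barycenters & always & $N_f^*$ multiplicatively convex of all orders\\ \hline
both & always & Jordan excess growth rate \eqref{eqn:jordan.egr}\\ \hline
\end{tabular}
\medskip
\caption{Necessary and sufficient conditions for every data set to have at most one barycenter. Here $\lambda=0$ is the Bregman case.}
\label{tab:summary}
\end{table}

We leave two questions open. The first is stability: if the gaps $\delta$ in the proof of Proposition \ref{prop:one.sided} are uniformly small for $N$ and $N^*$, under what conditions is $N$ close to a Jordan antinorm? The second is when one side already suffices. It does if $N^*$ is linearly equivalent to $N$. For hyperbolic polynomials, Wei \cite[Theorem 1.4]{Wei26} obtains the Jordan form from a Monge--Amp\`ere equation, and we do not know whether multiplicative convexity can replace hyperbolicity there.

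\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:positive}]
We may assume that all $\mu_i>0$. The function $G=e^{\lambda f}$ is positive and strictly convex. Let $\ell_u$ be its affine tangent at $u$. Then
\[
\lambda{\bf L}_{\lambda,f}[u:u']=\log\frac{G(u)}{\ell_{u'}(u)},
\]
with value $+\infty$ if $\ell_{u'}(u)\leq0$.

A left barycenter minimizes $G/\Pi$ on the convex subset of $\Omega$ where all $\ell_{u_i}>0$. Here $\Pi=\prod_i\ell_{u_i}^{\mu_i}$ is concave. If the minimum is attained, with value $c$, then $G-c\Pi$ is non-negative and strictly convex. So it has only one zero.

A right barycenter maximizes $\sum_i\mu_i\log\ell_u(u_i)$. Let $P$ be the convex hull of the data, and let $\mathcal A$ be the set of affine functions $\ell$ on $P$ with $0\leq\ell\leq G$. This set is compact and convex. It contains a positive constant, as well as the restriction of $\ell_u$ for every $u$ at which the objective is finite. By strict concavity, $\sum_i\mu_i\log\ell(u_i)$ has a unique maximizer $\ell$ in $\mathcal A$, and $\ell>0$ on $P$.

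Let $\bar u$ be the average of the $u_i$ with weights proportional to $\mu_i/\ell(u_i)$. The first order condition says that $\ell'(\bar u)\leq\ell(\bar u)$ for every affine $\ell'\leq G$ on $P$. Taking $\ell'=\ell_{\bar u}$ gives $\ell(\bar u)=G(\bar u)$. Since $\bar u$ lies in the relative interior of $P$ and $G$ is differentiable, $\ell=\ell_{\bar u}$ on $P$. Hence $\bar u$ is a right barycenter. Any right barycenter $u$ satisfies $\ell_u=\ell$ on $P$. Then $\ell_u(\bar u)=G(\bar u)$, and strict convexity gives $u=\bar u$.
\end{proof}

\end{document}
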